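# Optimal depth of invariant neural networks and the iteration number of the Weisfeiler–Leman algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many layers an invariant network of tensor order $k$ needs before further layers stop enlarging the class of functions it approximates. For subgroups of $S_n$, the answer in the worst case is $\Theta(n^k)$. For networks on $n$-vertex graphs with $k\ge3$, it is $\Theta(n^{k-2})$. Equivalently, the $d$-dimensional Weisfeiler–Leman algorithm needs $\Theta(n^{d-1})$ rounds in the worst case, for every fixed $d\ge 2$. The previous bounds were $\Omega(n^{d/2})$ and $O(n^{d-1}\log n)$.

## 1 Introduction

Neural networks that respect a symmetry of the data are standard tools for images, sets and graphs (Cohen & Welling, 2016; Zaheer et al., 2017; Maron et al., 2019a). They are built by stacking equivariant layers on tensors of a fixed order $k$. For an ordinary network, one hidden layer already approximates every continuous function. For an equivariant network, no number of channels can in general make up for a missing layer.

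Pacini et al. (2025) showed that the separation power of an equivariant architecture stops growing after finitely many layers. Pacini et al. (2026) proved universality theorems, relative to this separation power, for networks deeper than the threshold. These theorems do not say how large the threshold is.

For graphs the question is older. Graph networks of order $d+1$ correspond to the $d$-dimensional Weisfeiler–Leman algorithm ($d$-WL), and the threshold is its iteration number. As far as we know, the best bounds are $\Omega(n^{d/2})$ (Grohe et al., 2023b) and $O(n^{d-1}\log n)$ (Grohe et al., 2023a). They match for no $d\ge2$. In this paper, we determine the threshold up to a factor depending only on $k$, both for general permutation groups and for graphs.

For the lower bounds, the key point is that each neuron is invariant under the stabilizer of its index. In our groups, the signal sent from one block of neurons to another is invariant under both stabilizers, so it carries only what the two blocks have in common. We spread a Gray code counter over several small graphs in such a way that each layer advances the counter by a bounded amount.

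For the upper bound on graphs, we follow the chain of matrix algebras generated by the colorings. Earlier proofs pay $\log n$ rounds for each link of this chain. We show that a link is expensive only if it lowers a potential by a comparable amount.

### 1.1 Contributions

Our results are the following, for fixed $k$ and $d$.

- For every $G\le S_n$, invariant networks of order $k$ reach their full expressive power at depth $2n^k$. Some groups require depth $\Omega(n^k)$, whatever the number of channels.
- We construct pairs of $n$-vertex graphs that $d$-WL distinguishes, but only after $\Omega(n^{d-1})$ rounds.
- We prove that $d$-WL is stable after $8n^{d-1}$ rounds. Hence its iteration number is $\Theta(n^{d-1})$, and graph networks of order $k\ge 3$ reach their full power at depth $\Theta(n^{k-2})$.

### 1.2 Related works

Constant depth suffices for universality on sets (Zaheer et al., 2017; Segol & Lipman, 2020), and for any finite group if regular hidden representations are allowed (Ravanbakhsh, 2020). Networks of bounded tensor order for a general group were studied by Maron et al. (2019b). The relation between graph networks and WL is due to Maron et al. (2019c), Geerts (2020) and Geerts & Reutter (2022).

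Lower bounds for WL go back to the parity construction of Cai et al. (1992), which we also use. Fürer (2001) applied it to grids and obtained $\Omega(n)$ rounds. Berkholz & Nordström (2016) and Grohe et al. (2023a) obtained superlinear bounds for structures of large arity. Grohe et al. (2023b) reached $\Omega(n^{d/2})$ for graphs by compressing the rows of a long grid periodically. From them we take the ideas of compressing rows and of moving a parity defect between two uncompressed ends. Their compression stores each residue of the position in two rows, which halves the exponent. We store each bit once and add a single checksum row.

The bound $O(n\log n)$ for $d=2$ is due to Lichter et al. (2019), who introduced the chain of algebras and showed that its length is linear. Grohe et al. (2023a) extended this to all $d$. We use their algebras. The new ingredient is Lemma 4.1.

## 2 Preliminaries and main results

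Let $G\le S_n$. It acts on $\mathbb R^{n^k\times a}$ by permuting the $k$ tensor indices simultaneously and fixing the channel index.

**Definition 2.1.** A *$G$-invariant network of order $k$ and depth $L\ge1$* is a function
$$\mathcal N=\psi\circ\Pi\circ Z_L\circ\cdots\circ Z_1 .$$
Each $Z_\ell$ is a $G$-equivariant affine map into some $\mathbb R^{n^k\times a_\ell}$ followed by ReLU. The map $\Pi$ is linear and $G$-invariant, and $\psi$ is an ordinary ReLU network. The numbers $a_\ell$ and the size of $\psi$ are unrestricted. The input lies in $\mathbb R^n$ unless stated otherwise. A *graph network* has $G=S_n$, and its input is the adjacency matrix of a simple graph.

Layers of lower order are included, as tensors that are constant in some indices. A network *separates* two inputs if it takes different values on them.

**Definition 2.2.** The *saturation depth* $\delta_k(G)$ is the least $L$ such that any two inputs separated by some $G$-invariant network of order $k$ are separated by one of depth $L$. We write $\delta_k^{\rm graph}(n)$ for the same quantity for graph networks.

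The following known fact shows that this is also the depth at which approximation power stops growing (Chen et al., 2019; Pacini et al., 2026).

**Proposition 2.1.** *On a compact set, the uniform limits of networks of order $k$ and depth $L$ are exactly the continuous functions that agree on every pair of inputs that these networks do not separate.*

We next recall $d$-WL for $d\ge2$. The color $\chi_0(v)$ of a $d$-tuple $v$ of vertices records the equalities and edges among its entries. Then
$$\chi_{t+1}(v)=\Big(\chi_t(v),\ \{\!\{(\chi_t(v[1\leftarrow w]),\dots,\chi_t(v[d\leftarrow w])):w\in[n]\}\!\}\Big),$$
where $v[i\leftarrow w]$ has its $i$-th entry replaced by $w$. The algorithm is *stable after $t$ rounds* if $\chi_t$ and $\chi_{t+1}$ induce the same partition. It *distinguishes* two graphs after $t$ rounds if their multisets of $\chi_t$-colors differ.

**Proposition 2.2.** *Let $d\ge2$.*

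*(a) If a graph network of order $d+1$ separates two graphs, then $d$-WL distinguishes them* (Geerts, 2020; Geerts & Reutter, 2022).

*(b) If $d$-WL distinguishes two graphs after $t$ rounds, then a graph network of order $d+1$ and depth $3t+1$ separates them* (essentially Maron et al., 2019c).

Appendix A recalls the proofs of Propositions 2.1 and 2.2(b). Our main theorems are the following. The positive constants $c_k$ and $c_d$ depend only on their index, and the lower bounds hold for all sufficiently large $n$.

**Theorem 2.1 (general groups).** *For every $k\ge1$,*
$$c_kn^k\le\max_{G\le S_n}\delta_k(G)\le2n^k .$$

**Theorem 2.2 (iteration number).** *Let $d\ge2$.*

*(a) On every $n$-vertex graph, $d$-WL is stable after $8n^{d-1}$ rounds. If it distinguishes two $n$-vertex graphs, it does so after $16n^{d-1}$ rounds.*

*(b) There are two $n$-vertex graphs that $d$-WL distinguishes, but not within $c_dn^{d-1}$ rounds. On one of them it needs $\Omega(n^{d-1})$ rounds to become stable.*

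**Theorem 2.3 (graph networks).** *For every $k\ge3$,*
$$c_kn^{k-2}\le\delta_k^{\rm graph}(n)\le48n^{k-2}+1 .$$

In particular, some function computed by a deep network takes the values $0$ and $1$ on two inputs on which all shallower networks agree. All of those networks have error at least $1/2$.

We use one direction of the correspondence between equivariant maps and stabilizer-invariant functions (Sannai et al., 2019). If $F$ is equivariant, then $F(g\cdot x)_I=F(x)_{g^{-1}I}$, and so
$$F(g\cdot x)_I=F(x)_I\qquad\text{for all }g\in\mathrm{Stab}_G(I).\tag{1}$$

## 3 Lower bounds

In this section, we prove all the lower bounds with one construction. Fix $r\ge1$ and $\varepsilon\in\{0,1\}$, and put
$$R=r+\varepsilon,\qquad k=r+2\varepsilon,\qquad D=k^2,\qquad P=10kD .$$
We take $\varepsilon=0$ for general groups and $\varepsilon=1$ for graphs. The size is governed by an integer $h\ge1$. Constants in $O(\cdot)$ depend only on $k$. The proof has four steps.

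1. We encode a counter with $2^{rh}$ states in $O(2^h)$ linear equations over $\mathbb F_2$.
2. We attach to each set of at most $k$ equations the counter values that it can represent.
3. We show that networks of small depth cannot tell a solvable right-hand side from an unsolvable one.
4. We realize the equations as inputs that deep networks do separate.

### Step 1: the equations

Let $m=rh$. For $1\le q\le m$, call $u\in\mathbb F_2^m$ *$q$-ready* if $(u_1,\dots,u_q)=(0,\dots,0,1,0)$. For $q=1$ this means $u_1=0$. Join every $q$-ready $u$ to $u+e_q$.

The resulting graph is the reflected Gray code, a path from $0$ to $e_m$ with
$$T=2^{rh}-1$$
edges. Indeed, the halves $u_m=0$ and $u_m=1$ are paths by induction, and the only edge with $q=m$ joins their ends $e_{m-1}$ and $e_{m-1}+e_m$. Let $\theta(u)\in\{0,\dots,T\}$ be the position of $u$ on this path.

Define *views* $\pi_j:\mathbb F_2^m\to\mathbb F_2^h$ by
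$$\pi_j(u)_\lambda=u_{(\lambda-1)r+j}\qquad(1\le j\le r,\ 1\le\lambda\le h).$$
If $\varepsilon=1$, add the checksum $\pi_{r+1}=\pi_1+\dots+\pi_r$. In both cases, any $r$ of the $R$ views determine $u$.

For each $j\le R$ we build a graph called *row $j$*. Different rows are disjoint.

- Its *main nodes* are the elements of $\mathbb F_2^h$.
- For each $q$ and each $a\in\{\pi_j(u):u\text{ is }q\text{-ready}\}$, add one path of $2P$ edges from the *source* $a$ to the *target* $a+\pi_j(e_q)$. We call it an *arc* with label $q$. It is closed if $\pi_j(e_q)=0$.
- Attach a path of $P$ edges at $\pi_j(0)$, the *left arm*, and another at $\pi_j(e_m)$, the *right arm*. Their labels are "left" and "right".

Positions are counted from the source on an arc, and from the main node on an arm. A *column* is the set of $R$ edges at one position of the left arms, or at one position of the right arms.

Let $\mathcal E$ be the set of edges of all rows. If $\lceil q/r\rceil=\lambda$, then $q$-readiness fixes the first $\lambda-1$ coordinates of every view. So a row has at most $r\sum_\lambda2^{h-\lambda+1}\le r2^{h+1}$ arcs, and
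$$|\mathcal E|=O(2^h).\tag{2}$$

We now attach to each node $a$ a linear form $w(a)$ over $\mathbb F_2$ in *auxiliary variables*. We write $|f|$ for the number of variables occurring in a form $f$.

The *phase* of a node is its pair (label, position). All main nodes have one common phase $*$. The phases thus form a graph made of cycles of length $2P$ and two paths of length $P$, glued at $*$. For each unordered pair $ij$ of rows and each label $q$, take variables $y_{ij,q,s}$ with $s\in\mathbb Z/P$. Set
$$\sigma_{ij}(q,s)=\sum_{s'=1}^{s}y_{ij,q,s'},\qquad\sigma_{ij}(*)=0 .$$
For any two phases $\varphi,\varphi'$ we then have
$$|\sigma_{ij}(\varphi)+\sigma_{ij}(\varphi')|=\operatorname{dist}(\varphi,\varphi').\tag{3}$$

If $\varepsilon=1$, take further variables $z_{\lambda,s}$ with $\lambda\le h$ and $s\le2P$. For $a\in\mathbb F_2^h$, set
$$\kappa_s(a)=\sum_\lambda a_\lambda\sum_{s'\le s}z_{\lambda,s'}.$$
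The *content* of a main node $a$, and of every node on an arm attached to it, is $\kappa_{2P}(a)$. The content at position $s$ of an arc from $a$ to $a'$ is $\kappa_{2P}(a)+\kappa_s(a+a')$. If $\varepsilon=0$, all contents are zero.

For a node $a$ in row $j$, put
$$w(a)=\text{content}(a)+\sum_{i\ne j}\sigma_{ij}(\text{phase}(a)).$$
Finally, take a variable $x_a$ for each node, except that $x_a=0$ at the free ends of the arms. Each edge $v=\{a,a'\}$ gives the form
$$c_v=x_a+x_{a'}+w(a)+w(a').$$
It contains at most $k$ auxiliary variables. The auxiliary variables of a column occur only in that column, and there is one for each pair of its edges.

For $U\subset\mathcal E$, let $\operatorname{Var}(U)$ be the set of variables occurring in the forms $c_v$ with $v\in U$. We study the systems $c_v=b_v$ for $b\in\mathbb F_2^{\mathcal E}$.

A *configuration* $\mathbf a=(a_1,\dots,a_R)$ is a choice of one node in each row. Start at the free ends of the left arms and move all rows together, one edge at a time: inward along the left arms, through the arcs prescribed by the Gray code, and outward along the right arms. We call the resulting sequence $\mathbf a(0),\dots,\mathbf a(M)$ the *run*. Along the run the phases agree and the contents cancel, so
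$$\sum_jw(a_j(t))=0 .\tag{4}$$
Let $U_t$ be the set of $R$ edges crossed at step $t$, and let $f_t=\sum_jx_{a_j(t)}$. By (4),
$$\sum_{v\in U_t}c_v=f_{t-1}+f_t,\qquad f_0=f_M=0.\tag{5}$$

A *sweep* for $b$ is a sequence of assignments $\xi_t$ to $\operatorname{Var}(U_t)$, for $1\le t\le M$, with two properties. Each $\xi_t$ satisfies $c_v=b_v$ for $v\in U_t$, and $\xi_t,\xi_{t+1}$ agree on the variables of $f_t$.

Fix $v^*\in U_1$, which lies in no other $U_t$. Write $\mathbf 1_v$ for the unit vectors of $\mathbb F_2^{\mathcal E}$. The zero assignments form a sweep for $b=0$. A sweep for $\mathbf 1_{v^*}$ would give $1=0$ on summing (5) over $t$. Hence
$$b=0\text{ has a sweep, and }b=\mathbf 1_{v^*}\text{ has none.}\tag{6}$$

### Step 2: times

Call a configuration *balanced* if $|\sum_jw(a_j)|\le D$. The next lemma says that such a configuration has a counter value, and that $r$ rows nearly determine it. The proof is in Appendix B.

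**Lemma 3.1.** *There is a function $\tau$ from balanced configurations to $\{0,\dots,T\}$ with the following properties.*

*(a) It equals $0$ on configurations contained in the left arms, and $T$ on those contained in the right arms.*

*(b) If $a_j$ and $a'_j$ are equal or adjacent for at least $r$ rows $j$, then $|\tau(\mathbf a)-\tau(\mathbf a')|\le1$.*

For $U\subset\mathcal E$ with $|U|\le k$, let $\operatorname{times}(U)$ be the set of values $\tau(\mathbf a)$ of balanced configurations whose nodes are endpoints of edges in $U$. If this set is nonempty, then $U$ meets all $R$ rows. Since $k=R+\varepsilon$, at least $r$ rows then contain exactly one edge of $U$. By Lemma 3.1(b),
$$\text{any two elements of }\operatorname{times}(U)\text{ differ by at most }1.\tag{7}$$

Let $G=\mathbb F_2^{\operatorname{Var}(\mathcal E)}$ be the group of all assignments, and put $\partial g=(c_v(g))_{v\in\mathcal E}$. The following lemma moves a defect from one arm edge to another. The proof is in Appendix C.

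**Lemma 3.2.** *Let $U,U'\subset\mathcal E$ have at most $k$ elements each. Let $v,v'$ be arm edges whose columns are disjoint from $U$ and from $U'$, respectively. Then at least one of the following holds.*

*(a) Some $g\in G$ vanishes on $\operatorname{Var}(U)\cap\operatorname{Var}(U')$ and satisfies $\partial g=\mathbf 1_v+\mathbf 1_{v'}$.*

*(b) There are $t\in\operatorname{times}(U)$ and $t'\in\operatorname{times}(U')$ with $|t-t'|\le1$. Moreover, $t=0$ if both edges are on left arms, and $t=T$ if both are on right arms.*

### Step 3: networks of small depth

**Definition 3.1.** A *realization* consists of a finite $G$-set $\Omega$, a $G$-invariant map $o:\Omega\to\mathcal E$, and tensors $X(b)\in\mathbb R^{\Omega^p}$ for $b\in\mathbb F_2^{\mathcal E}$, with $p\le k$. For a tuple $I$, write $o(I)$ for the set of images of its entries. We require the following.

- (R1) An element $g$ fixes $\omega$ whenever it vanishes on $\operatorname{Var}(o(\omega))$.
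- (R2) $X(b+\partial g)=g\cdot X(b)$.
- (R3) $X(b)_I$ depends only on the $b_v$ with $v\in o(I)$.

**Proposition 3.1.** *In any realization, a $G$-invariant network of order $k$ and depth $L$ with $4L+1<T$ takes the same value at $X(0)$ and $X(\mathbf 1_{v^*})$.*

*Proof.* Call an arm edge $v$ *$\ell$-safe* for $U$ if its column is disjoint from $U$ and one of the following holds:

- $v$ is on a left arm, and every element of $\operatorname{times}(U)$ exceeds $2\ell$;
- $v$ is on a right arm, and every element of $\operatorname{times}(U)$ is less than $T-2\ell$.

Regard each coordinate of each layer as a function of $b$. The input is layer $0$. The output of $\Pi$ is layer $L+1$, indexed by the empty tuple. We claim that every coordinate $F_I$ of layer $\ell$ satisfies
$$F_I(b+\mathbf 1_v)=F_I(b)\quad\text{for all }b\text{ and all }v\text{ that are }\ell\text{-safe for }o(I).\tag{8}$$
Since $v^*$ is $(L+1)$-safe for the empty set, this proves the proposition.

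For $\ell=0$, the claim follows from (R3). Assume it for some $\ell\le L$. Take a coordinate of layer $\ell+1$ with index $I$. Put $U=o(I)$, and let $v$ be $(\ell+1)$-safe for $U$. Before the activation, the coordinate is a constant plus a sum of terms
$$H_{U'}(b)=\sum_{J:\ o(J)=U'}W_{IJ}F_J(b),$$
one for each set $U'$ of at most $k$ edges. Here the sum over channels is suppressed. It suffices to show that each term is unchanged when $\mathbf 1_v$ is added to $b$.

The set of tuples $J$ with $o(J)=U'$ is $G$-stable. So $H_{U'}$ is the $I$-th coordinate of an equivariant map. By (1), (R1) and (R2), we have $H_{U'}(b+\partial g)=H_{U'}(b)$ whenever $g$ vanishes on $\operatorname{Var}(U)$. Applying (1) to each $F_J$ gives the same identity whenever $g$ vanishes on $\operatorname{Var}(U')$. Any $g$ vanishing on $\operatorname{Var}(U)\cap\operatorname{Var}(U')$ is a sum of one element of each kind. So the identity holds for such $g$ as well.

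We now find an edge $v'$ that is $\ell$-safe for $U'$ and satisfies Lemma 3.2(a). Suppose that $v$ is on a left arm; the other case is symmetric. Then all elements of $\operatorname{times}(U)$ are at least $2\ell+3$. Since $P>k$, each side has a column disjoint from $U'$.

- If all elements of $\operatorname{times}(U')$ exceed $2\ell$, take $v'$ in such a column on the left. Alternative (b) fails because $0\notin\operatorname{times}(U)$.
- Otherwise, by (7), all elements of $\operatorname{times}(U')$ are at most $2\ell+1<T-2\ell$. Take $v'$ in such a column on the right. Alternative (b) fails because the two sets of times are at distance at least $2$.

In both cases,
$$H_{U'}(b+\mathbf 1_v)=H_{U'}(b+\mathbf 1_{v'})=H_{U'}(b).$$
The first equality follows from alternative (a), and the second from the induction hypothesis. ∎

This proof uses nothing about ReLU. It applies to every pointwise activation.

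### Step 4: the inputs

**Proof of the lower bound in Theorem 2.1.** Take $\varepsilon=0$, so that $r=R=k$. Let $\Omega$ consist of the pairs $(v,\xi)$, where $v\in\mathcal E$ and $\xi$ is an assignment to $\operatorname{Var}(v)$. The group $G$ acts faithfully by adding its restriction to $\xi$. Put $o(v,\xi)=v$. Let $X(b)_{(v,\xi)}$ be $1$ if $c_v(\xi)=b_v$, and $0$ otherwise. This is a realization, and $|\Omega|\le C2^h$ for a constant $C$ by (2).

A deep network of order $k$ can test whether $b$ has a sweep. An assignment to $\operatorname{Var}(U_t)$ corresponds to a tuple $I\in\Omega^k$ whose $j$-th entry lies over the edge of $U_t$ in row $j$, and whose entries agree on common variables. Let $Y_t$ be the indicator tensor of the assignments that end a valid initial part $\xi_1,\dots,\xi_t$ of a sweep.

For $t\ge2$, let $N_t(I)$ be the sum of $Y_{t-1}(J)$ over the assignments $J$ that agree with $I$ on the variables of $f_{t-1}$. Set $N_t(I)=0$ if $I$ is not an assignment to $\operatorname{Var}(U_t)$. Agreement is preserved by $G$, so $N_t$ is an equivariant linear function of $Y_{t-1}$. Let $N_1$ be the indicator of the assignments to $\operatorname{Var}(U_1)$, which is an invariant bias. Then
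$$Y_t(I)=\mathrm{ReLU}\Big(\min\{N_t(I),1\}+\sum_{j=1}^kX(b)_{I_j}-k\Big).$$
This takes two layers per step, with the input carried along in extra channels. The sum of the entries of $Y_M$ is positive exactly when a sweep exists.

By (6), this network separates $X(0)$ from $X(\mathbf 1_{v^*})$. Proposition 3.1 therefore gives $\delta_k(G)\ge(T-1)/4$. Given $n$, take the largest $h$ with $C2^h\le n$. Pad $\Omega$ to size $n$ with fixed points, which carry the input $0$ and an arbitrary value of $o$. Then $T=2^{kh}-1=\Omega(n^k)$. ∎

**Proof of Theorem 2.2(b) and the lower bound in Theorem 2.3.** Take $\varepsilon=1$ and $r=d-1$, so that $R=d$ and $k=d+1$. Define a graph $\Gamma(b)$ as follows.

- For each $v\in\mathcal E$ there is a *class* of vertices $(v,\xi)$ as above. For each variable $\eta$ there is a class $\{(\eta,0),(\eta,1)\}$. Join $(v,\xi)$ to $(\eta,\xi_\eta)$ for all $\eta\in\operatorname{Var}(v)$.
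- Add a vertex $p_0$ adjacent to those $(v,\xi)$ with $c_v(\xi)=b_v$. We call them *marked*.
- Number the classes. Add a path $p_1,p_2,\dots$ and join $p_i$ to every vertex of class $i$.
- Attach three leaves to $p_0$, two to $p_1$, and one to every other $p_i$.

There are $O(2^h)$ vertices. As before, choose $h$ as large as possible and pad to $n$ vertices, now with isolated ones.

The group $G$ acts on the classes by addition and fixes all other vertices. Put $o(v,\xi)=v$. Let $o$ send the class of $\eta$ to one edge whose form contains $\eta$, and define it arbitrarily on the fixed vertices. The adjacency matrices of the graphs $\Gamma(b)$ then form a realization. Every graph network is in particular a $G$-invariant network. So none of order $k$ and depth $L$ with $4L+1<T$ separates $\Gamma(0)$ from $\Gamma(\mathbf 1_{v^*})$.

We show that $d$-WL distinguishes these graphs. This holds exactly when Spoiler wins the bijective game with $d+1$ pairs of pebbles (Cai et al., 1992; Hella, 1996).

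Color refinement identifies $p_0$ and $p_1$ by their leaves, and then identifies each $p_i$ along the path. So Duplicator loses unless she preserves classes and marks. Spoiler plays vertices $(v,0)$ of $\Gamma(0)$, which are all marked. Suppose that two answers on the board disagree on a common variable $\eta$. They have no common neighbor in the class of $\eta$, so Spoiler wins by moving a third pebble to $(\eta,0)$.

Spoiler places $d$ pebbles over the edges of $U_1$. He passes from $U_t$ to $U_{t+1}$ one row at a time, placing the spare pebble over the new edge before lifting the old one. If Duplicator never loses, her answers form a sweep for $\mathbf 1_{v^*}$. This contradicts (6).

By Proposition 2.2(b), some graph network of order $k$ separates the two graphs. Hence
$$\delta_k^{\rm graph}(n)\ge(T-1)/4=\Omega(n^{k-2}).$$
By the same proposition, if $d$-WL distinguishes them after $t$ rounds, then $4(3t+1)+1\ge T$. So $t=\Omega(n^{d-1})$.

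Finally, suppose that both graphs are stable after $t$ rounds and are not distinguished after $t+1$ rounds. Then each $\chi_t$-color has the same unique successor in both graphs, so they are never distinguished. Thus one of our graphs needs $\Omega(n^{d-1})$ rounds to become stable. ∎

## 4 Depth reduction

In this section, we prove the upper bounds. The one for general groups is a dimension count.

**Proof of the upper bound in Theorem 2.1.** Fix inputs $x,x'$. Each channel of the $\ell$-th layer of a network gives a pair of tensors, its values at $x$ and at $x'$. Let $E_\ell\subset\mathbb R^{n^k}\oplus\mathbb R^{n^k}$ be the span of these pairs over all networks.

Networks can be run side by side. So $E_{\ell+1}$ is spanned by the vectors $\mathrm{ReLU}(\sum_iW_ie_i+\beta)$, where $e_i\in E_\ell$, and where the equivariant maps $W_i$ and the invariant bias $\beta$ are applied to both halves. Thus $E_{\ell+1}$ depends only on $E_\ell$. It contains $E_\ell$, since $e=\mathrm{ReLU}(e)-\mathrm{ReLU}(-e)$. As $E_1\ne0$, the sequence is constant from $\ell=2n^k$ on.

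A network of depth $L$ separates $x$ from $x'$ exactly when some invariant linear functional differs on the two halves of an element of $E_L$. The bound follows. ∎

For graphs we need a finer argument. Let $\mathcal A$ be a subalgebra of $M_N(\mathbb C)$ that contains the identity and is closed under adjoints. Such an algebra is semisimple. Let $\mu(\mathcal A)$ be the length of $\mathbb C^N$ as an $\mathcal A$-module, and let $\beta(\mathcal A)$ be the number of simple factors of $\mathcal A$. Define
$$\Phi(\mathcal A)=2\mu(\mathcal A)-\beta(\mathcal A)\in\{1,\dots,2N-1\}.$$

**Lemma 4.1.** *Let $\mathcal A\subset\mathcal B$ be two such algebras, and let $\Delta=\Phi(\mathcal A)-\Phi(\mathcal B)$. Then $\Delta\ge0$, and every strictly increasing chain of $\mathcal A$-bimodules from $\mathcal A$ to $\mathcal B$ has at most $\Delta(\Delta+1)$ steps.*

*Proof.* Let $V_1,\dots,V_{\beta(\mathcal B)}$ be the simple $\mathcal B$-modules, and let $s_j$ be the length of $V_j$ over $\mathcal A$. Put
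$$p=\sum_j(s_j-1),\qquad q=\sum_js_j-\beta(\mathcal A).$$
Every simple $\mathcal A$-module occurs in $\mathbb C^N$, hence in some $V_j$. So $q\ge0$. Every $V_j$ occurs in $\mathbb C^N$, so $\mu(\mathcal A)-\mu(\mathcal B)\ge p$. Since $\beta(\mathcal B)-\beta(\mathcal A)=q-p$, we obtain $\Delta\ge p+q\ge0$.

The simple $\mathcal A$-bimodules are the spaces $V\otimes W^*$ with $V,W$ simple $\mathcal A$-modules. Hence $\mathcal A$ has length $\beta(\mathcal A)$ as a bimodule, while $\mathcal B\cong\bigoplus_jV_j\otimes V_j^*$ has length $\sum_js_j^2$. The difference is
$$\sum_js_j(s_j-1)+q\le p(p+1)+q\le\Delta(\Delta+1).\qquad∎$$

**Proof of Theorem 2.2(a).** Regard a function on $[n]^d$ as a block diagonal matrix of size $N=n^{d-1}$, with one $n\times n$ block for each $u\in[n]^{d-2}$. The product is
$$(fg)(u,i,j)=\sum_wf(u,i,w)\,g(u,w,j).$$
Let $\mathcal C_t$ be the space of complex functions that are constant on the color classes of $\chi_t$. These spaces increase with $t$ and contain the identity. They are closed under adjoints, because swapping the last two entries permutes the color classes, by induction on $t$. The definition of $\chi_{t+1}$ gives
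$$\mathcal C_t\,\mathcal C_t\subset\mathcal C_{t+1}.\tag{9}$$

We construct times $t_i$ and algebras $\mathcal A_i\subset\mathcal C_{t_i}$, starting with $t_0=0$ and the scalar matrices. If $\mathcal C_{t_i+1}=\mathcal C_{t_i}$, the algorithm is stable after $t_i$ rounds and we stop.

Otherwise, let $\mathcal A_{i+1}$ be the algebra generated by $\mathcal C_{t_i+1}$. It strictly contains $\mathcal A_i$. So $\Delta_i=\Phi(\mathcal A_i)-\Phi(\mathcal A_{i+1})$ is at least $1$ by Lemma 4.1. Put
$$\mathcal M=\operatorname{span}(\mathcal A_i\,\mathcal C_{t_i+1}\,\mathcal A_i)\subset\mathcal C_{t_i+3}.$$
Let $\mathcal M^j$ be the span of the products of $j$ elements of $\mathcal M$. The spaces $\mathcal A_i\subset\mathcal M\subset\mathcal M^2\subset\cdots$ are $\mathcal A_i$-bimodules, and they increase strictly until they reach $\mathcal A_{i+1}$. By Lemma 4.1, this happens at an exponent of at most
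$$\Delta_i(\Delta_i+1)\le2^{4\Delta_i-3}.$$
By (9), we have $\mathcal M^{2^s}\subset\mathcal C_{t_i+3+s}$. We may therefore take $t_{i+1}=t_i+4\Delta_i$.

Since $\sum_i\Delta_i<2N$, the construction stops at a time less than $8N$. This proves the first statement. For two graphs, apply the same argument to their joint coloring of two copies of $[n]^d$, with $N=2n^{d-1}$. Once this coloring is stable, further rounds distinguish nothing new. ∎

**Proof of the upper bound in Theorem 2.3.** Put $d=k-1$. If a graph network of order $k$ separates two graphs, then $d$-WL distinguishes them by Proposition 2.2(a). It does so after $16n^{k-2}$ rounds by Theorem 2.2(a). Proposition 2.2(b) gives a separating network of depth $48n^{k-2}+1$. ∎

## 5 Conclusion

We determined the depth at which invariant networks of fixed tensor order stop gaining expressive power. It is $\Theta(n^k)$ for general permutation groups and $\Theta(n^{k-2})$ for graphs when $k\ge3$. The same arguments settle the order of growth of the iteration number of $d$-WL for every $d\ge2$.

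These are worst-case statements, and we did not optimize the dependence of the lower bounds on $k$. It would be useful to know which natural classes of groups and graphs have a much smaller saturation depth.

## A Proofs of Propositions 2.1 and 2.2(b)

*Proof of Proposition 2.1.* Allow $\psi$ to be any continuous function. By the usual universal approximation theorem, this does not change the closure. Since networks can be run side by side, the resulting functions form an algebra containing the constants. Apply the Stone–Weierstrass theorem to the quotient of the compact set by the relation of not being separated. ∎

*Proof of Proposition 2.2(b).* Fix the two graphs. We store the indicator of each color in one channel, as a function of the first $d$ indices. A conjunction of $j$ bits is the ReLU of their sum minus $j-1$. So the first layer can compute the indicators of $\chi_0$, with equalities among indices supplied by invariant biases.

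Each round takes three layers, and the old indicators are carried along. The first layer computes at $(v,w)$ the indicator of each possible value of
$$(\chi_t(v[1\leftarrow w]),\dots,\chi_t(v[d\leftarrow w])).$$
The second sums over $w$ and, for each resulting count $N$, outputs $\mathrm{ReLU}(N-i)$ for $-1\le i\le n+1$. The second differences of these values are the indicators of $N=i$. The third layer takes conjunctions to obtain the indicators of $\chi_{t+1}$. After the last round, $\Pi$ counts the tuples of each color. ∎

## B Proof of Lemma 3.1

The *height* of a node is the distance from its phase to $*$. This is also its distance to the nearest main node. By (3), the phases of a balanced configuration are within distance $D$ of each other.

Call a balanced configuration *low* if all its heights are at most $5D$, and *high* if they all exceed $2D$. If it is not high, then all its heights are at most $3D$, so it is low.

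**Low configurations.** Let $\hat a_j$ be the main node nearest to $a_j$. There is a unique $u^{\rm low}$ with $\pi_j(u^{\rm low})=\hat a_j$ for $j\le r$.

If $\varepsilon=1$, this equation also holds for the checksum row. Indeed, the content of $a_j$ differs from $\kappa_{2P}(\hat a_j)$ in at most $5D$ variables. Hence
$$\Big|\kappa_{2P}\Big(\sum_j\hat a_j\Big)\Big|\le(5k+1)D<2P,$$
which forces $\sum_j\hat a_j=0$.

**High configurations.** Two phases of height greater than $2D$ and at distance at most $D$ have the same label, and their positions differ by at most $D$. So all the nodes have one label $q$. If $q$ is "left" or "right", put $u^{\rm high}=0$ or $e_m$, respectively.

Otherwise, let $\hat a_j$ be the source of the arc containing $a_j$. Define $u^{\rm high}$ by $\pi_j(u^{\rm high})=\hat a_j$ for $j\le r$. Readiness is a conjunction of conditions on single bits, and each $\hat a_j$ is the view of a $q$-ready vector. So $u^{\rm high}$ is $q$-ready.

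If $\varepsilon=1$, the checksum row again agrees. Exactly two rows have $\pi_j(e_q)\ne0$, and this vector is the same for both. Their terms $\kappa_s(\pi_j(e_q))$ cancel up to $D$ variables. Hence $|\kappa_{2P}(\sum_j\hat a_j)|\le2D<2P$, and $\sum_j\hat a_j=0$.

**Configurations that are both.** If the nodes lie on arms, then $u^{\rm low}=u^{\rm high}$. If they lie on arcs, their positions differ by at most $D$, so they are all near the sources or all near the targets. Then $u^{\rm low}$ is $u^{\rm high}$ or $u^{\rm high}+e_q$. Since $u^{\rm high}$ is $q$-ready, in every case
$$|\theta(u^{\rm low})-\theta(u^{\rm high})|\le1.\tag{10}$$

Define $\tau=\theta(u^{\rm high})$ on high configurations, and $\tau=\theta(u^{\rm low})$ on the others. Property (a) is immediate.

For (b), suppose first that $\mathbf a$ and $\mathbf a'$ are both high. In $r$ rows they lie on the same arc or arm. Any $r$ views determine a vector, so they have the same $u^{\rm high}$.

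Otherwise, we may assume that $\mathbf a$ is not high. Its heights are at most $3D$, so those of $\mathbf a'$ are at most $4D+1\le5D$. Both configurations are low, and their nearest main nodes agree in $r$ rows. So they have the same $u^{\rm low}$. Now $\tau(\mathbf a)=\theta(u^{\rm low})$, and $\tau(\mathbf a')$ differs from this by at most $1$, by (10). ∎

## C Proof of Lemma 3.2

Assume that (a) fails. By linear duality over $\mathbb F_2$, there is a set $Z\subset\mathcal E$ that contains exactly one of $v,v'$ and for which the form
$$f=\sum_{e\in Z}c_e$$
involves only variables in $\operatorname{Var}(U)\cap\operatorname{Var}(U')$.

The column of $v$ is disjoint from $U$. Its auxiliary variables occur in no other edge, so they are absent from $f$. Any two edges of the column share one such variable, which occurs in those two edges only. Hence $Z$ contains all of this column or none of it. The same holds for the column of $v'$. So the two columns are distinct, and $Z$ contains one of them and avoids the other.

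In row $j$, let $Q_j$ be the set of nodes between the two columns. If the columns are on the same side, this is a segment of one arm. Otherwise, it is the whole row without the two outer arm segments. Exactly two edges leave $Q_j$, and exactly one of them lies in $Z$. Therefore the set
$$A_j=\{a\in Q_j:x_a\text{ occurs in }f\},$$
which consists of the nodes of odd $Z$-degree in $Q_j$, has odd size.

Let $Z^\circ$ be the set of edges of $Z$ with both ends in some $Q_j$. The auxiliary part of $\sum_{e\in Z^\circ}c_e$ is the sum of $w(a)$ over the nodes of odd $Z^\circ$-degree. This set of nodes differs from $\bigcup_jA_j$ exactly at the inner endpoints of the column contained in $Z$. Those endpoints form a configuration of the run, so they contribute zero by (4). The auxiliary part is therefore
$$\omega=\sum_j\sum_{a\in A_j}w(a).$$
The edges of $Z\setminus Z^\circ$ lie in columns that are disjoint from $Z^\circ$, so they share no auxiliary variable with it. Hence every variable of $\omega$ occurs in $f$, and so lies in $\operatorname{Var}(U)\cap\operatorname{Var}(U')$.

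Every node of $A_j$ is an endpoint of an edge of $U$. Thus $U$ meets every row. At most $\varepsilon$ rows contain two of its edges, and the others contain one. So $|A_j|=1$, except possibly in one row when $\varepsilon=1$, where $|A_j|=3$. In that row, two of the three nodes are the ends of one edge of $U$. Discard these two. This changes $\omega$ only in variables of $\operatorname{Var}(U)$.

The remaining nodes form a configuration $\mathbf a$ of endpoints of edges of $U$. The form $\sum_jw(a_j)$ uses only auxiliary variables from $\operatorname{Var}(U)$, of which there are at most $k^2=D$. So $\mathbf a$ is balanced, and $\tau(\mathbf a)\in\operatorname{times}(U)$.

The same argument with $U'$ gives a balanced configuration $\mathbf a'$ with $\tau(\mathbf a')\in\operatorname{times}(U')$. The two configurations agree in every row with $|A_j|=1$, and there are at least $r$ such rows. By Lemma 3.1(b), $|\tau(\mathbf a)-\tau(\mathbf a')|\le1$. If both columns are on the same side, then $\mathbf a$ lies on the arms of that side, and Lemma 3.1(a) gives $\tau(\mathbf a)=0$ or $T$ accordingly. This proves (b). ∎
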